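# Optimal Inference for High-Dimensional Linear Models under an Arbitrary Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual randomization rests on one assumption: given the covariates, the law of the errors is invariant under a group $\mathcal G$. We determine how much precision this assumption delivers in a sparse linear model with $p\ge n$. For any compact group of orthogonal matrices, we construct a confidence interval that is valid in finite samples for every design, with no independence or moment conditions. For Gaussian designs and sufficiently small sparsity $s$, its length is of order $\sigma/\sqrt{n_{\mathcal G}}$, and this is minimax optimal. The effective sample size $n_{\mathcal G}$ is an explicit function of the irreducible components of the group action. For balanced groups, which include the usual permutation, sign and cluster invariances, the optimal length is $\sigma(n_{\mathcal G}^{-1/2}+s\log p/n)$, so the costs of dependence and dimension add. With $n_c$ sign-symmetric clusters of size $J$, the rate $n_c^{-1/2}$ is attainable up to $s\log p\asymp J\sqrt{n_c}$, which is $J$ times the sparsity allowed by existing worst-case guarantees. The proof rests on a new Chevet-type inequality for group orbits.

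## 1 Introduction

The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) gives confidence intervals for a coefficient of a sparse linear model with more covariates than observations. With i.i.d. Gaussian errors and unknown design covariance, Cai and Guo (2017) showed that the optimal length is $n^{-1/2}+s\log p/n$.

Less is known for dependent errors whose law may depend on the covariates. For $n_c$ clusters of size $J$, the Lasso bounds of Belloni et al. (2016) replace $n$ by $n_c\imath_J$, where $\imath_J$ can be as small as one. Chiang and Sasaki (2019) treat multi-way clustering.

Randomization methods replace distributional assumptions by a symmetry. Toulis (2019) extended the residual tests of Freedman and Lane (1983) to general groups in fixed dimension, and Canay et al. (2021) studied sign flips of a few large clusters. Wang, Lee, Toulis and Kolar (2021) brought residual randomization to high dimensions for three invariances. They bound the Wasserstein distance between an exact oracle test and the test that can be computed. For clustered errors, their bound vanishes only if $s\log p=o(\sqrt{n_c\imath_J})$.

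Several finite-sample tests remove the nuisance coefficients by linear algebra, and therefore need $p<n$ (Lei and Bickel, 2021; Guan, 2024; Wen et al., 2025; Li et al., 2026; Guo et al., 2026). Guo and Toulis (2023) test the global null exactly for any group, and ask whether a power theory for such tests must assume $p<n$. For $p>n$, Gautier and Tsybakov (2011) give finite-sample confidence sets under independent symmetric errors, with widths that carry a factor $\sqrt{\log p}$.

These results leave a basic question open. Given only that the errors are invariant under $\mathcal G$, how short can a valid interval be?

### 1.1 Contributions

We give one procedure for all compact groups. Its coverage holds for every design, and its length is optimal for Gaussian designs (Theorem 4). For every group, the optimal length is $\sigma/\sqrt{n_{\mathcal G}}$ when $s\log p\lesssim\sqrt{n_{\mathcal G}}/\log n$. For balanced groups, we find the optimal length up to $s\log p\asymp n$. There, $n_{\mathcal G}$ only has to exceed a constant, so the number of clusters need not grow with $s$ or $p$. If the errors happen to be i.i.d. Gaussian, the same interval attains the rate of Cai and Guo.

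We also show that, for balanced groups, the square-root Lasso with a penalty of the usual i.i.d. order has squared error $s\log p/n+1/n_{\mathcal G}$. The same quantity bounds the distance between the oracle and attainable tests (Theorem 5).

The main difficulty is that the error law may be chosen after seeing the design. Theorem 1 controls all such laws at once.

## 2 Methodology

### 2.1 Setup

We write $|\cdot|_q$ for vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The model is
$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\qquad p\ge n\ge3,\qquad |\beta|_0\le s,$$
with $s\ge1$ known. Put $L=s\log p$. The target is $a^\top\beta$, where $|a|_2=1$.

Let $\mathcal G$ be a closed subgroup of $O(n)$, and let $G$ be drawn from its Haar measure. Write $\|f(G)\|_{\mathcal G}=(\mathbb E_G f(G)^2)^{1/2}$.

**Condition 1 (Invariance).** Given $X$, the vectors $g\varepsilon$ and $\varepsilon$ have the same law for each $g\in\mathcal G$.

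This law may otherwise depend on $X$ in any way. For example, independent symmetric random slopes in each cluster give errors that are invariant under cluster sign flips.

### 2.2 The Effective Sample Size

Decompose the action of $\mathcal G$ on $\mathbb C^n$ into irreducible representations. After a unitary change of coordinates,
$$\mathbb C^n=\bigoplus_k\mathbb C^{d_k\times m_k},\qquad (Ge)_{(k)}=\varphi_k(G)\,e_{(k)}.$$
The $\varphi_k$ are inequivalent irreducible unitary representations, with dimensions $d_k$ and multiplicities $m_k$. We call the matrix $e_{(k)}$ the $k$th *block* of $e$. Put $n_k=d_km_k$ and $J_k=\max(1,m_k/d_k)$. For cluster sign flips, the blocks are the clusters and $J_k$ is the cluster size. Define
$$A=\sum_k\frac{n_k}{\sqrt{J_k}},\qquad n_{\mathcal G}=\frac{A^2}{n},\qquad N=\sum_k\frac{n_k}{J_k}. \tag{1}$$
Since $1\le J_k\le n$, we have $A\ge\max(\sqrt n,N)$. By Cauchy–Schwarz, $n_{\mathcal G}\le N\le n$.

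For a threshold $J\ge1$, let $P$ be the orthogonal projection onto the blocks with $J_k\le J$, and let $n_J$ be its rank. It commutes with $\mathcal G$. It is real, because complex conjugation permutes the blocks and preserves $(d_k,m_k)$.

### 2.3 High-Dimensional Residual Randomization

Given a pilot estimate $\hat\beta$ and weights $w=w(X)$, the debiased estimate is $a^\top\hat\beta+w^\top(Y-X\hat\beta)$. Omitting a factor $\sqrt n$, the oracle and attainable statistics of Wang et al. (2021) are
$$t(G)=w^\top G\varepsilon+(a-X^\top w)^\top(\hat\beta-\beta),\qquad \hat t(G)=w^\top G(Y-X\hat\beta). \tag{2}$$
The error of the debiased estimate is $t(I)$.

Those authors choose the weights to keep $t$ and $\hat t$ close. We keep this principle and also control the largest possible spread of the oracle statistic,
$$\rho(w)=\max_{|e|_2\le1}\|w^\top Ge\|_{\mathcal G}.$$
Let $\tilde X=X(I-aa^\top)$. We select $w$ by minimizing the norm
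$$D(w)=|w|_2+\sqrt N\rho(w)+\frac{|\tilde X^\top w|_\infty+\big\||\tilde X^\top G^\top w|_\infty\big\|_{\mathcal G}}{\sqrt{\log p}}\quad\text{subject to } w^\top Xa=1. \tag{3}$$
If $Xa=0$, set $w=0$.

### 2.4 Confidence Intervals

We use two statistics:
$$T_1(e)=\max_{|v|_0\le2s,\ |v|_2\le1}v^\top X^\top Pe,\qquad T_2(e)=|w^\top e|.$$
The first excludes coefficient vectors far from $\beta$, and the second resolves $a^\top\beta$. Define
$$q_j(e)=\inf\{x:\mathbb P_G(T_j(Ge)>x)\le\alpha/2\}.$$

**Algorithm 1.** *Input:* $Y,X,a,s,\mathcal G,J,\alpha$.

1. Compute $w$ from (3).
2. Let $\mathcal B$ be the set of $b$ with $|b|_0\le s$ and $T_j(Y-Xb)\le q_j(Y-Xb)$ for $j=1,2$.
3. Return the smallest closed interval $\mathrm{CI}$ containing $\{a^\top b:b\in\mathcal B\}$.

An empty interval has length zero. The algorithm needs neither the noise level nor the design covariance. Testing over a confidence set for the nuisance parameter is the device of Berger and Boos (1994).

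## 3 Main Results

Proofs are in the supplement. Coverage follows from the classical randomization argument.

**Lemma 1.** Under Condition 1, $\mathbb P(a^\top\beta\in\mathrm{CI}\mid X)\ge1-\alpha$ for every $X$.

To bound the length, we must control $X^\top Ge$ for all $e$ simultaneously. For each direction $v$, some $e$ inflates the variance of $v^\top X^\top Ge$ by a factor of order $\max_kJ_k$. A union bound over sparse $v$ multiplies this factor by $s\log p$. The next theorem replaces the product by a sum.

For a compact symmetric $K\subset\mathbb R^p$, let $\|u\|_K=\max_{v\in K}u^\top v$ and $r(K)=\max_{v\in K}|v|_2$.

**Theorem 1 (Orbit inequality).** Suppose $J_k\le J$ for all $k$. Let $Z\in\mathbb R^{n\times p}$ and $h\in\mathbb R^p$ have independent $N(0,1)$ entries. For a universal constant $C$,
$$\Big(\mathbb E\max_{|e|_2\le1}\mathbb E_G\|Z^\top Ge\|_K^2\Big)^{1/2}\le2\big(\mathbb E\|h\|_K^2\big)^{1/2}+C\,r(K)\sqrt{J+\log n}.$$

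For the trivial group, $J=n$ and we recover the inequality of Chevet (1978) for the Euclidean ball, up to constants. For $p=1$ and the regular representation, the left side measures the norm of a Gaussian Cayley matrix (Bandeira et al., 2022).

The proof encodes the maximizing $e$ one rank-one piece at a time and bounds the information each piece carries about $Z$. It then transports the corresponding parts of $Z$ back to independent Gaussians. Bounding selection effects by information follows Russo and Zou (2016). The transport inequality is due to Talagrand (1996), and adapted couplings of this type are studied by Backhoff et al. (2017).

Fix $\gamma\in(0,\alpha/2]$. From now on, $c,c_0,C$ are positive constants that depend only on $\alpha$, $\gamma$, and the constants $\Lambda,B$ below.

**Condition 2 (Covariates).** The rows of $X$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

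**Condition 3 (Sample size).** $L+J\le c_0n_J$ and $n_{\mathcal G}\ge1/c_0$, for a sufficiently small $c_0$.

Some statements also use the following condition.

**Condition 4 (Balance).** The threshold $J$ satisfies $n_J\ge n/2$ and $NJ\le Bn$.

We call a group *balanced* if it has such a threshold. In that case,
$$\frac n{4J}\le n_{\mathcal G}\le N\le\frac{Bn}J. \tag{4}$$

**Lemma 2.** Let $K_1=\{v:\sqrt{\log p}\,|v|_1+\sqrt J|v|_2\le1\}$. Under Conditions 2 and 3, there is a set $\mathcal E$ of designs with $\mathbb P(X\in\mathcal E)\ge1-C/\sqrt n$ on which the following hold, with constants depending only on $\Lambda$.

- (i) $|PXv|_2\ge c\sqrt{n_J}|v|_2-C\sqrt{\log p}\,|v|_1$ for all $v$. Also, $Xa$ and all columns of $X$ have norm at most $C\sqrt n$.
- (ii) $\mathbb E_G\|X^\top PGe\|_{K_1}^2\le C|Pe|_2^2$ for all $e$.
- (iii) $D(w)\le C\sqrt N/A$.

The set $\mathcal E$ does not depend on $\beta$ or on the error law. Write $\hat\sigma=|\varepsilon|_2/\sqrt n$.

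**Theorem 2 (Length).** Assume Conditions 1–3 and fix $X\in\mathcal E$. With conditional probability at least $1-2\gamma$,
$$|\mathrm{CI}|\le\frac{C\hat\sigma}{\sqrt{n_{\mathcal G}}}\Big(1+\frac{\sqrt{NL(L+J)}}{n_J}\Big). \tag{5}$$
If also $\mathbb E(e^{u^\top\varepsilon}\mid X)\le e^{\sigma^2|u|_2^2/2}$ for all $u$, then with conditional probability at least $1-4\gamma$,
$$|\mathrm{CI}|\le C\sigma\sqrt{\frac N{n_{\mathcal G}}}\Big(\frac1{\sqrt n}+\frac L{n_J}\Big). \tag{6}$$

For optimality, take the target $\beta_1$, with $\alpha<1/4$ and $\Lambda\ge2$. Let $\mathcal M$ consist of all laws satisfying Conditions 1 and 2 with $|\beta|_0\le s$ and $\mathbb E(|\varepsilon|_2^2\mid X)\le n\sigma^2$. Let $\ell^*$ be the infimum of the numbers $\ell$ for which some interval $I$ satisfies
$$\mathbb P(\beta_1\in I)\ge1-\alpha\quad\text{and}\quad\mathbb P(|I|\le\ell)\ge3/4\qquad\text{for every law in }\mathcal M.$$
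Competing intervals may know $\sigma$ and need only cover on average over $X$.

**Theorem 3 (Lower bounds).** For every group, $\ell^*\ge\sigma/(2\sqrt{n_{\mathcal G}})$. If $2\le s\le p^{1/3}$ and $L\le n$, then also $\ell^*\ge c\sigma L/n$.

The second bound is essentially that of Ren et al. (2015) and Cai and Guo (2017). We include a short proof for our criterion.

**Theorem 4 (Optimal length).**

(a) For every closed subgroup $\mathcal G$ of $O(n)$, if $s\log p\le c\sqrt{n_{\mathcal G}}/\log n$, then
$$\ell^*\asymp\frac\sigma{\sqrt{n_{\mathcal G}}}.$$

(b) If $\mathcal G$ is balanced, $n_{\mathcal G}\ge C$, $s\log p\le cn$ and $2\le s\le p^{1/3}$, then
$$\ell^*\asymp\sigma\Big(\frac1{\sqrt{n_{\mathcal G}}}+\frac{s\log p}n\Big).$$

Algorithm 1 attains both rates, with $J$ determined by the group. The restriction $2\le s\le p^{1/3}$ is used only for the lower bound.

**Remark 1.** For a balanced group, (6) reads $C\sigma(n^{-1/2}+s\log p/n)$. Coverage under every invariant error law therefore costs only a constant factor in length when the errors are i.i.d. Gaussian. This holds even with a bounded number of clusters.

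Our last result concerns the square-root Lasso (Belloni et al., 2011) and involves no search over supports.

**Theorem 5 (Lasso-based randomization).** Assume Conditions 1–4 and fix $X\in\mathcal E$. Let $\hat\beta$ minimize $|P(Y-Xb)|_2+\lambda|b|_1$, where $\lambda=C_1\sqrt{\log p}$ for a suitable $C_1=C_1(\Lambda,\gamma)$. With conditional probability at least $1-\gamma$,
$$|\hat\beta-\beta|_2^2\le C\hat\sigma^2\Big(\frac{s\log p}n+\frac1{n_{\mathcal G}}\Big),\qquad \|t(G)-\hat t(G)\|_{\mathcal G}\le C\hat\sigma\Big(\frac{s\log p}n+\frac1{n_{\mathcal G}}\Big).$$
The second quantity bounds the Wasserstein-1 distance between the oracle and attainable distributions.

## 4 Examples

All the following groups are balanced with $B\le2$. In the cluster examples there are $n_c\ge2$ clusters of size $m\ge2$.

| Invariance | Blocks $(d_k,m_k)$ | Order of $n_{\mathcal G}$ |
|---|---|---|
| Permutations | $(1,1)$, $(n-1,1)$ | $n$ |
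| Sign flips | $n$ blocks $(1,1)$ | $n$ |
| Permutations within clusters | $(1,n_c)$, and $n_c$ blocks $(m-1,1)$ | $n$ |
| Row and column permutations of an array | four blocks of multiplicity one | $n$ |
| Sign flips of whole clusters | $n_c$ blocks $(1,m)$ | $n_c$ |
| Permutations of whole clusters | $(1,m)$, $(n_c-1,m)$ | $\min(n,n_c^2)$ |
| A group of order $q$ permuting the observations freely | $m_k=d_kn/q$ | $q$ |

**Exchangeability within clusters.** This is the clustered setting of Wang et al. (2021). The optimal rate is the i.i.d. rate, whatever the dependence. In their normalization, Theorem 5 gives Wasserstein distance $C\hat\sigma s\log p/\sqrt n$, with no dependence on $\imath_J$ or $|a^\top\Sigma^{-1}|_1$.

**Cluster sign symmetry.** Nothing is assumed inside a cluster. The optimal length is $\sigma(n_c^{-1/2}+s\log p/n)$. In the range of Theorem 4(b), the rate $n_c^{-1/2}$ is thus attainable if and only if $s\log p\lesssim m\sqrt{n_c}$. For unequal sizes $m_k$, formula (1) gives $n_{\mathcal G}=(\sum_k\sqrt{m_k})^2/n$.

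**Exchangeable clusters.** If whole clusters may be permuted and $m\ge n_c$, then $n_c$ clusters are worth $n_c^2$ observations.

**Small groups.** By the last row and Remark 1, a free permutation group of sufficiently large constant order already attains the i.i.d. rate at Gaussian errors.

## 5 Discussion

One number, computed from the group action, determines the precision of randomization inference in a sufficiently sparse model. For balanced groups, the cost of the nuisance coefficients is governed by the full sample size.

The results have three limitations. First, coverage holds for every design, but our length bounds assume independent Gaussian rows. Some restriction is necessary: if the covariates are constant within clusters, the design has only $n_c$ distinct rows. Belloni et al. (2016) allow dependent covariates and Wang et al. (2021) allow sub-Weibull ones, and our length bounds do not cover these cases. Second, Algorithm 1 searches over supports, and we do not claim that it runs in polynomial time. Third, for unbalanced groups beyond the range of Theorem 4(a), our upper and lower bounds need not match.

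# Supplement: Proofs

We use Schur's orthogonality relations in the form
$$\mathbb E_G|\langle u,Ge\rangle|^2=\sum_k\frac{\|e_{(k)}u_{(k)}^*\|_F^2}{d_k},\qquad u,e\in\mathbb C^n. \tag{7}$$
We also use Gaussian concentration: an $M$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Mx$ with probability at most $e^{-x^2/2}$.

### Lemma 1

The function $q_j$ is constant on orbits. Given $X$, the vector $\varepsilon$ has the law of $G\varepsilon$ for an independent Haar element $G$. Hence
$$\mathbb P\big(T_j(\varepsilon)>q_j(\varepsilon)\mid X\big)=\mathbb E\big[\mathbb P_G(T_j(G\varepsilon)>q_j(\varepsilon))\mid X\big]\le\alpha/2 .$$
So $\beta\in\mathcal B$ with conditional probability at least $1-\alpha$. ∎

The same argument and Markov's inequality give, for any $f\ge0$,
$$\mathbb P\big(f(\varepsilon)>\gamma^{-1/2}\|f(G\varepsilon)\|_{\mathcal G}\mid X\big)\le\gamma. \tag{8}$$

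### Theorem 1

Call a complex array *standard* if all its real and imaginary parts are independent $N(0,1)$. Let $\Xi=Z+iZ'$ be standard, with columns $\Xi^l$. It remains standard in the block coordinates. Define a real seminorm on $\mathbb C^n$ by
$$F(e)^2=\mathbb E_G\|\mathrm{Re}(\Xi^*Ge)\|_K^2,$$
and let $F^*$ be its maximum on the unit ball. For real $e$ we have $\mathrm{Re}(\Xi^*Ge)=Z^\top Ge$, so it suffices to bound $\mathbb E(F^*)^2$.

Let $e=e(\Xi)$ maximize $F$ over a fixed finite $1/8$-net of the ball. Then $F(e)\ge7F^*/8$.

**Step 1: Encoding the maximizer.** Put $\eta=1/200$ and $R=\sum_k\min(d_k,m_k)\le n$. For each nonzero subspace of $\mathbb C^{d_k}$ or $\mathbb C^{m_k}$, fix an $\eta$-net of its unit sphere with at most $401^{2\dim}$ points.

We choose a block $k_r$ and unit vectors $u_r,v_r$ for $r=1,\dots,R$. At step $r$, let $U_k$ and $V_k$ project onto the orthogonal complements of the vectors $u_j$ and $v_j$ previously chosen in block $k$. Put $M_k=U_ke_{(k)}V_k$. Among blocks with $U_k,V_k\ne0$, let $k_r$ maximize $\|M_k\|^2/d_k$, and call the maximum $\mu_r$. The sequence $\mu_r$ is nonincreasing.

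Write $M=M_{k_r}$. Take $u_r,v_r$ from the nets for the ranges of $U_{k_r},V_{k_r}$, within $\eta$ of a top singular pair of $M$ (arbitrarily if $M=0$). Then
$$(1-2\eta)\|M\|\le\sigma_r:=\mathrm{Re}(u_r^*Mv_r)\le\|M\|.$$
Within each block, the $u_r$ are orthonormal, and so are the $v_r$.

The maps $y\mapsto(U_ky_{(k)}V_k)_k$ are orthogonal projections that decrease from the identity to zero over the $R$ steps. Their successive differences split $\mathbb C^n$ into orthogonal subspaces. The $r$th subspace contains $u_rv_r^*$, and the component of $e$ in it is
$$H_r=M-(I-u_ru_r^*)M(I-v_rv_r^*).$$
We have $\mathrm{Re}\langle u_rv_r^*,H_r\rangle=\sigma_r$, so $\sum_r\sigma_r^2\le1$. Moreover,
$$\|H_r\|_F^2=|u_r^*M|_2^2+|Mv_r|_2^2-|u_r^*Mv_r|^2\le2\|M\|^2-\sigma_r^2 .$$
Therefore
$$\|H_r-\sigma_ru_rv_r^*\|_F^2\le2(\|M\|^2-\sigma_r^2)\le\sigma_r^2/16 .$$

Round $\sigma_r$ down to a multiple $\theta_r$ of $\zeta=1/(8\sqrt n)$. Put $\tilde e=\sum_r\theta_ru_rv_r^*$, with each term in its own block. Then $|e-\tilde e|_2\le1/4+1/8$, and so
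$$F(\tilde e)\ge F^*/2. \tag{9}$$

Define the nonincreasing weights $\nu_r=\min_{j\le r}(\theta_j+\zeta)^2/d_{k_j}$. For $j\le r$ we have $\theta_r^2/d_{k_r}\le\mu_r\le\mu_j\le2\sigma_j^2/d_{k_j}$. Hence
$$\frac{\theta_r^2}{d_{k_r}}\le2\nu_r,\qquad \sum_r\nu_rd_{k_r}\le\sum_r(\theta_r+\zeta)^2\le2. \tag{10}$$

Call $z_r=(k_r,u_r,v_r,\theta_r)$ the $r$th *letter*. The weight $\nu_r$ is a function of $z_1,\dots,z_r$. Given the earlier letters, there are at most $401^{2(d_k+m_k)}(8\sqrt n+1)$ possible letters with $k_r=k$, and at most $n$ values of $k$. Give each letter the reciprocal of the product of these two bounds as its weight $\pi_r$. These weights sum to at most one, and
$$\log(n/\pi_r)\le C(d_{k_r}+m_{k_r}+\log n)\le C'd_{k_r}(J+\log n). \tag{11}$$

**Step 2: A weighted information bound.** Fix a possible word $z=(z_1,\dots,z_r)$. Let $\xi_j(z)\in\mathbb C^{d_{k_j}\times p}$ have columns $\Xi^l_{(k_j)}v_j$. Since the $v_j$ in each block are orthonormal, $\xi_1(z),\dots,\xi_r(z)$ are independent and standard.

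Write $\xi_j$ for these matrices evaluated at the random word, and let
$$\mathcal F_r=\sigma(z_1,\dots,z_r,\xi_1,\dots,\xi_{r-1}).$$
Define
$$f_r(z;y_1,\dots,y_r)=\mathbb P\big(\text{the word begins with }z\mid\xi_j(z)=y_j,\ j\le r\big)\in[0,1].$$
Let $\bar f_r$ be its standard Gaussian integral over $y_r$, and put $f_0=1$. The function $f_r$ is the joint density of $(z_{\le r},\xi_{\le r})$ with respect to counting and Gaussian measure. This has two consequences.

- Given $\mathcal F_r$, the matrix $\xi_r$ has density $f_r/\bar f_r$ with respect to the standard law.
- The ratio $p_r=\bar f_r/f_{r-1}$ is the conditional probability of the letter $z_r$ given $(z_{<r},\xi_{<r})$.

From now on, evaluate these functions at the random arguments. Their logarithms are integrable, since there are finitely many words and $x\log x$ is bounded on $[0,1]$. The relative entropy of the conditional law of $\xi_r$ is $I_r=\mathbb E[\log(f_r/\bar f_r)\mid\mathcal F_r]$.

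With $\nu_{R+1}=0$, summation by parts gives
$$\sum_r\nu_r\log\frac{f_r}{\bar f_r}=\sum_r(\nu_r-\nu_{r+1})\log f_r+\sum_r\nu_r\log\frac1{p_r}.$$
The first sum on the right is at most zero. For the second, use
$$\log\frac1{p_r}\le\log\frac n{\pi_r}+\frac{\pi_r}{np_r},\qquad \mathbb E\frac{\pi_r}{p_r}\le1,\qquad\nu_r\le2 .$$
Since $\nu_r$ is $\mathcal F_r$-measurable, (10) and (11) yield
$$\mathbb E\sum_r\nu_rI_r\le C(J+\log n). \tag{12}$$

**Step 3: Transport.** Talagrand (1996) proved that a law $\mu$ with a density on Euclidean space can be coupled to the standard Gaussian law with mean squared distance at most $2\,\mathrm{KL}(\mu\,\|\,N(0,I))$. His coupling is the coordinatewise conditional quantile map, which depends measurably on any parameters of the density.

Apply this map to $\xi_r$, conditionally on $\mathcal F_r$. We obtain a function $\xi_r'$ of $(z_{\le r},\xi_{\le r})$ that is standard given $\mathcal F_r$ and satisfies
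$$\mathbb E(\|\xi_r-\xi'_r\|_F^2\mid\mathcal F_r)\le2I_r. \tag{13}$$

We have
$$W(G):=\mathrm{Re}(\Xi^*G\tilde e)=\sum_r\theta_r\,\mathrm{Re}\big(\xi_r^*\varphi_{k_r}(G)u_r\big).$$
Define $W'(G)$ in the same way from the $\xi_r'$.

Fix $G$. Given $\mathcal F_r$, the $r$th summand $S_r$ of $W'(G)$ has law $N(0,\theta_r^2I_p)$. For $y\in\mathbb R^p$, the process
$$\exp\Big\{\sum_{j\le r}\big(iy^\top S_j+\theta_j^2|y|_2^2/2\big)\Big\}$$
is therefore a bounded martingale with mean one. It follows that, for an independent $h$, the vector $W'(G)+(1-\sum_r\theta_r^2)^{1/2}h$ is exactly $N(0,I_p)$. Jensen's inequality gives
$$\mathbb E\|W'(G)\|_K^2\le\mathbb E\|h\|_K^2. \tag{14}$$

Let $\Delta_r^l$ be the $l$th column of $\xi_r-\xi'_r$. Apply (7) to $\tilde e$ and $u=\sum_r\Delta_r^lv_r^*$, and sum over $l$. Orthonormality of both the $u_r$ and the $v_r$ within blocks gives
$$\mathbb E_G|W(G)-W'(G)|_2^2\le\sum_r\frac{\theta_r^2}{d_{k_r}}\|\xi_r-\xi_r'\|_F^2 .$$
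By (10), (12) and (13), its expectation is at most $C(J+\log n)$. Finally, $\|W\|_K\le\|W'\|_K+r(K)|W-W'|_2$. Minkowski's inequality, (14) and (9) complete the proof. ∎

### Lemma 2

In an orthonormal basis of the range of $P$, the matrix $PX$ has $n_J$ independent $N(0,\Sigma)$ rows.

**(i)** Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn_J}$,
$$|PXv|_2\ge\tfrac14\sqrt{n_J}\,|\Sigma^{1/2}v|_2-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p}\,|v|_1\quad\text{for all }v.$$
Condition 3 makes the failure probability at most $C/p$. The norm bounds follow from Gaussian concentration, since $\log p\le n$.

**(ii)** Apply Theorem 1 to the action of $\mathcal G$ on the range of $P$, with $K=\Sigma^{1/2}K_1$. Here
$$\mathbb E\|h\|_K^2\le\frac{\mathbb E|\Sigma^{1/2}h|_\infty^2}{\log p}\le C,\qquad r(K)\le\frac{\sqrt\Lambda}{\sqrt{\log p}+\sqrt J}.$$
Since $p\ge n$, the bound in Theorem 1 is a constant. The function $Z\mapsto\max_{|e|_2\le1}(\mathbb E_G\|Z^\top Ge\|_K^2)^{1/2}$ is $r(K)$-Lipschitz. It is therefore at most $C$ with probability at least $1-1/p$.

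**(iii)** We exhibit a feasible point of (3). Put $\kappa^2=a^\top\Sigma^{-1}a$ and $x=X\Sigma^{-1}a/\kappa\sim N(0,I_n)$. The matrix $X^\circ=X-xa^\top/\kappa$ is independent of $x$, and its row covariance is at most $\Lambda I$. Also,
$$Xa=x/\kappa+X^\circ a,\qquad\tilde X=X^\circ(I-aa^\top).$$

Call block $k$ *bad* if $\|x_{(k)}\|^2>C_0(d_k+m_k)$. Adding an independent imaginary part to $x$ and using Jensen's inequality gives $\mathbb E\|x_{(k)}\|\le2(\sqrt{d_k}+\sqrt{m_k})$. For large $C_0$, concentration shows that block $k$ is bad with probability at most $e^{-C_0(d_k+m_k)/4}$.

Let $Q_k=\|x_{(k)}\|_F^2$. This is a nonnegative Gaussian quadratic form with mean $n_k$, so $\mathbb EQ_k^4\le105n_k^4$. Put $Q_k'=Q_k\mathbf 1\{k\text{ is bad}\}$. By Cauchy–Schwarz, $\mathbb E(Q_k')^2\le1/64$ for a large universal $C_0$.

Define $u$ by $u_{(k)}=0$ on bad blocks and $u_{(k)}=x_{(k)}/\sqrt{J_k}$ otherwise. By (7), $\|x_{(k)}\|^2/d_k$ is the maximum of $\mathbb E_G|\langle x,Ge\rangle|^2$ over unit vectors $e$ in block $k$. Conjugate blocks are therefore bad together, and $u$ is real.

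On the remaining blocks, $\|x_{(k)}\|^2\le2C_0d_kJ_k$ and $Q_k\le2C_0n_k$. Thus (7) gives
$$\rho(u)^2\le2C_0,\qquad |u|_2^2\le2C_0N .$$

Next,
$$u^\top x=\sum_kJ_k^{-1/2}Q_k-\sum_kJ_k^{-1/2}Q_k'.$$
The first sum has mean $A$ and variance $2N\le2A$. The second has mean at most $A/8$. Its terms are independent after grouping conjugate blocks, so its variance is at most $A/32$. By Chebyshev's inequality, $u^\top x\ge A/2$ with probability at least $1-C/A$.

Given $x$, the variable $u^\top X^\circ a$ is centered with variance at most $CN\le CA$. Hence $u^\top Xa\ge A/(4\kappa)$ with probability at least $1-C/A$.

Also given $x$, the variable $|\tilde X^\top u|_\infty+\||\tilde X^\top G^\top u|_\infty\|_{\mathcal G}$ has mean at most $C|u|_2\sqrt{\log p}$. It is a $C|u|_2$-Lipschitz function of a standard Gaussian matrix, so it is at most $C|u|_2\sqrt{\log p}$ with probability at least $1-1/p$.

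On these events, $u/(u^\top Xa)$ is feasible and has $D$-norm at most $C\sqrt N/A$. Since $A\ge\sqrt n$, the total failure probability is at most $C/\sqrt n$. ∎

### Theorem 2

Lemma 2 implies
$$\|T_1(Ge)\|_{\mathcal G}\le C\sqrt{L+J}\,|Pe|_2,\qquad\rho(w)\le\frac CA,\qquad\rho(w)|Xa|_2\le\frac C{\sqrt{n_{\mathcal G}}}. \tag{15}$$
The first bound holds because every $2s$-sparse unit vector lies in $(\sqrt{2L}+\sqrt J)K_1$.

Put $\tau_j=\|T_j(G\varepsilon)\|_{\mathcal G}$. By (8), with conditional probability at least $1-2\gamma$ we have $T_j(\varepsilon)\le\gamma^{-1/2}\tau_j$ for $j=1,2$. Work on this event. Markov's inequality also gives $q_j(e)\le\gamma^{-1/2}\|T_j(Ge)\|_{\mathcal G}$ for every $e$.

Take $b\in\mathcal B$ with $b\ne\beta$, and put $\delta=\beta-b$ and $e=Y-Xb=\varepsilon+X\delta$. Since $\delta$ is $2s$-sparse, Lemma 2(i) and Condition 3 give $|PX\delta|_2\ge c\sqrt{n_J}|\delta|_2$. Hence
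$$c\sqrt{n_J}|PX\delta|_2\le\frac{|PX\delta|_2^2}{|\delta|_2}\le T_1(X\delta)\le T_1(e)+T_1(\varepsilon)\le\gamma^{-1/2}\big(2\tau_1+C\sqrt{L+J}\,|PX\delta|_2\big).$$
Condition 3 lets us absorb the last term, so $|\delta|_2\le C\tau_1/n_J$.

The constraint in (3) gives
$$w^\top e=w^\top\varepsilon+a^\top\delta+w^\top\tilde X\delta,\qquad w^\top Ge=w^\top G\varepsilon+(w^\top GXa)\,a^\top\delta+w^\top G\tilde X\delta .$$
Since $T_2(e)\le q_2(e)$,
$$|a^\top\delta|\le\gamma^{-1/2}\big(2\tau_2+\rho(w)|Xa|_2|a^\top\delta|+D(w)\sqrt{\log p}\,|\delta|_1\big).$$
The middle term is absorbed by (15) and Condition 3. As $|\delta|_1\le\sqrt{2s}|\delta|_2$, we conclude that
$$|\mathrm{CI}|\le C\Big(\tau_2+\frac{\sqrt{NL}}{A\,n_J}\,\tau_1\Big). \tag{16}$$

By (15), $\tau_1\le C\hat\sigma\sqrt{n(L+J)}$ and $\tau_2\le C\hat\sigma\sqrt n/A$. Substituting in (16) proves (5).

For sub-Gaussian errors,
$$\mathbb E(\tau_1^2\mid X)\le2s\,\mathbb E(|X^\top P\varepsilon|_\infty^2\mid X)\le C\sigma^2nL,\qquad\mathbb E(\tau_2^2\mid X)\le\sigma^2|w|_2^2\le C\sigma^2N/A^2 .$$
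Two applications of Markov's inequality and (16) prove (6). ∎

### Theorem 3

Suppose $\mathbb P_0\in\mathcal M$ has $\beta_1=0$, and $\mathbb P_1$ is a mixture of laws in $\mathcal M$ with $\beta_1=\Delta$. If their total variation distance is at most $1/4$, a valid interval contains both $0$ and $\Delta$ with $\mathbb P_0$-probability at least $3/4-2\alpha>1/4$. Thus $\ell^*\ge|\Delta|$.

**The first bound.** Take $\Sigma=I$, and let $x$ be the first column of $X$. Put
$$\Gamma=\mathbb E_G\,Gxx^\top G^\top,\qquad\vartheta=\operatorname{tr}\Gamma^{1/2},\qquad\varepsilon\mid X\sim N\big(0,\ n\sigma^2\Gamma^{1/2}/\vartheta\big).$$
The matrix $\Gamma$ commutes with $\mathcal G$, so Condition 1 holds. Also $\mathbb E(|\varepsilon|_2^2\mid X)=n\sigma^2$.

The range of $\Gamma$ is the span of the orbit of $x$, and so contains $x$. With inverses taken on this range,
$$x^\top\Gamma^{-1/2}x=\mathbb E_G(Gx)^\top\Gamma^{-1/2}Gx=\vartheta .$$
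The Kullback–Leibler divergence between $\beta=0$ and $\beta=(\Delta,0,\dots,0)$ is therefore $\Delta^2\,\mathbb E\vartheta^2/(2n\sigma^2)$.

The matrix $\Gamma$ preserves each block. On block $k$, it has trace $\|x_{(k)}\|_F^2$. Its range there consists of left multiples of $x_{(k)}$, so its rank is at most $d_k\min(d_k,m_k)=n_k/J_k$. Hence
$$\vartheta\le\sum_k\|x_{(k)}\|_F\sqrt{n_k/J_k},$$
and Minkowski's inequality gives $\mathbb E\vartheta^2\le A^2$. For $\Delta=\sigma/(2\sqrt{n_{\mathcal G}})$, the divergence is at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$.

**The second bound.** By scaling, take $\sigma=1$. Under $\mathbb P_0$, let the rows of $(X,Y)$ be i.i.d. $N(0,I_{p+1})$. Put
$$k=s-1,\qquad r^2=\frac k{4n}\log\Big(1+\frac{p-1}{5k^2}\Big).$$
Our assumptions give $cL/n\le r^2\le1/4$.

For a $k$-subset $S$ of $\{2,\dots,p\}$, let $v=\mathbf 1_S/\sqrt k$ and $u=\mathbf 1_{\{1,p+1\}}$. Under $\mathbb P_S$, let the rows be i.i.d. $N(0,I+B_S)$, where $B_S=r(uv^\top+vu^\top)$.

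The eigenvalues of $\Sigma$ then lie in $[1/2,3/2]$. The regression vector is $r(v-r\mathbf 1_{\{1\}})/(1-r^2)$, which is $s$-sparse and has $\beta_1=-r^2/(1-r^2)$. The errors are i.i.d. Gaussian with variance at most one, so $\mathbb P_S\in\mathcal M$ for every group.

A Gaussian integral gives
$$\mathbb E_0\Big[\frac{d\mathbb P_S}{d\mathbb P_0}\frac{d\mathbb P_{S'}}{d\mathbb P_0}\Big]=\det(I-B_SB_{S'})^{-n/2}=\Big(1-\frac{2r^2|S\cap S'|}k\Big)^{-n}\le e^{4nr^2|S\cap S'|/k}.$$
For independent uniform $S,S'$, the moment generating function of $|S\cap S'|$ is at most that of a $\mathrm{Binomial}(k,k/(p-1))$ variable (Hoeffding, 1963, Theorem 4). The average of the last display is thus at most $e^{1/5}<5/4$. The uniform mixture of the $\mathbb P_S$ has chi-squared divergence below $1/4$ from $\mathbb P_0$, and hence total variation distance below $1/4$. ∎

### Theorem 4

The lower bounds are Theorem 3. For the upper bounds, take $\gamma=\min(\alpha/2,1/32)$. By Markov's inequality, $\hat\sigma\le4\sigma$ with probability at least $15/16$. In both parts $n\ge n_{\mathcal G}$ is large, so under Condition 3 we have $\mathbb P(X\notin\mathcal E)\le1/8$. Then (5) holds with $\sigma$ in place of $\hat\sigma$, with probability at least $3/4$. It remains to check Condition 3 and evaluate (5).

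**(a)** Sort the blocks into the classes $2^{j-1}<J_k\le2^j$, for $0\le j\le\lceil\log_2n\rceil$. There are at most $4\log n$ classes, so one contributes at least $A/(4\log n)$ to $A$. Take $J=2^j\le2n$ for that class. Then
$$n_J\ge\frac{A\sqrt J}{6\log n}\ge\frac{L\sqrt{nJ}}{6c}.$$
Since $L+J\le2LJ$ and $N\le n$, this gives
$$L+J\le17c\,n_J,\qquad\sqrt{NL(L+J)}\le9c\,n_J .$$
Also $n_{\mathcal G}\ge c^{-2}$. For small $c$, Condition 3 holds and (5) is at most $C\sigma/\sqrt{n_{\mathcal G}}$.

**(b)** Take $J$ from Condition 4. By (4), $J\le Bn/n_{\mathcal G}$, so Condition 3 holds. Moreover $N/n_{\mathcal G}\le4B$, and
$$\frac{\sqrt{L(L+J)}}{n_J}\le\frac{2(L+J)}n\le\frac{2L}n+\frac{2B}{n_{\mathcal G}}.$$
Substituting in (5) proves the claim. ∎

### Theorem 5

Write $X'=PX$, $\varepsilon'=P\varepsilon$ and $\delta=\hat\beta-\beta$. By Lemma 2(ii) and (8), with conditional probability at least $1-\gamma$ we have $\|X'^\top\varepsilon'\|_{K_1}\le C_2|\varepsilon'|_2$, where $C_2=C_2(\Lambda,\gamma)\ge1$. Take $C_1=2C_2$. On this event,
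$$\varepsilon'^\top X'\delta\le|\varepsilon'|_2\big(\tfrac12\lambda|\delta|_1+C_2\sqrt J|\delta|_2\big). \tag{17}$$
Optimality of $\hat\beta$ and sparsity of $\beta$ give
$$|\varepsilon'-X'\delta|_2-|\varepsilon'|_2\le\lambda\big(2\sqrt s|\delta|_2-|\delta|_1\big). \tag{18}$$
By convexity and (17), the left side of (18) is at least $-\frac12\lambda|\delta|_1-C_2\sqrt J|\delta|_2$. This also holds when $\varepsilon'=0$. Hence
$$\sqrt{\log p}\,|\delta|_1\le C\sqrt{L+J}\,|\delta|_2. \tag{19}$$

Lemma 2(i) and Conditions 3 and 4 now give $|X'\delta|_2^2\ge cn|\delta|_2^2$. From (18) we have $|\varepsilon'-X'\delta|_2\le|\varepsilon'|_2+2\lambda\sqrt s|\delta|_2$. Squaring this and using (17) and (19),
$$cn|\delta|_2^2\le|X'\delta|_2^2\le C\sqrt{L+J}\,|\varepsilon|_2|\delta|_2+CL|\delta|_2^2 .$$
Condition 3 absorbs the last term, so $|\delta|_2^2\le C\hat\sigma^2(L+J)/n$.

Since $a-X^\top w=-\tilde X^\top w$, definition (2) gives
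$$t(G)-\hat t(G)=-w^\top\tilde X\delta+w^\top G\tilde X\delta+(w^\top GXa)\,a^\top\delta .$$
By (4), (15) and Lemma 2(iii), $D(w)\le C/\sqrt n$ and $\rho(w)|Xa|_2\le C\sqrt{J/n}$. Together with (19),
$$\|t(G)-\hat t(G)\|_{\mathcal G}\le C\sqrt{\frac{L+J}n}\,|\delta|_2\le C\hat\sigma\,\frac{L+J}n .$$
Both claims follow from $J/n\le B/n_{\mathcal G}$. ∎
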